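# Sequential Training on Support Vectors: Squared Losses Match Batch Training, Linear Losses Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential training splits the data into portions and trains on each portion together with the support vectors left from the previous round. Sun and Shawe-Taylor (2010) saw it succeed with a squared ε-insensitive loss and fail with a linear one. In this paper, we ask whether the exponent of the loss decides how much is lost by discarding examples. Under regularity conditions on the data, it does. For every exponent above one, the sequential and batch solutions on $n$ examples are almost surely within $o(n^{-1/2})$ of each other, and within $O(\log^2 n/n)$ for the squared loss. For exponent one, we determine the order of the time-averaged error. With fixed regularization, it stays at the order achieved by a single portion, and the iterates almost surely fail to converge, although linearly many examples are stored. This includes the classical incremental support vector machine on non-separable data. We also show that repairing the linear loss by storing extra non-support vectors takes about $\sqrt n$ of them.

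**Keywords:** semi-supervised learning, sequential training, support vector machine, ε-insensitive loss, asymptotic efficiency

## 1. Introduction

A sparse learning method represents its solution by a subset of the training examples, the support vectors. This suggests a way to handle large data sets: train on one portion, keep the support vectors, add the next portion, and repeat. The risk is that an example discarded early may be needed later.

Sun and Shawe-Taylor (2010, Section 6.3) tried this strategy on two multi-view methods. Their sparse multi-view support vector machine (SVM), which penalizes disagreement between views by a squared ε-insensitive loss, improved as portions were added. SVM-2K (Szedmak and Shawe-Taylor, 2007), which uses the linear ε-insensitive loss, did not. They concluded that ε plays quantitatively different roles in the two methods. We ask whether there is also a structural difference: *does squaring the loss change whether non-support vectors can be safely forgotten?*

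The strategy goes back at least to Syed et al. (1999), and was studied experimentally by Domeniconi and Gunopulos (2001) and Rüping (2001). Exactness is known when non-support vectors remain available (Cauwenberghs and Poggio, 2001) or the data are revisited (Graf et al., 2005). One-pass guarantees have been proved for other algorithms (Rai et al., 2009; Andoni et al., 2020). The closest analyses of the forgetting process itself concern hard linear constraints, where only a bounded number of examples is kept (Gärtner et al., 2001; Milatz, 2018). We treat the case in which a positive fraction of the examples are support vectors. Batch asymptotics are well understood there (Niemiro, 1992; Koo et al., 2008), but we know of no published convergence rate or inconsistency theorem for the sequential procedure.

Our approach is to follow the optimality condition, which every new portion perturbs by a random vector. With a squared loss, all the dual coefficients adjust slightly to restore it. With a linear loss, nearly all of them sit at their upper bound. The perturbation must then be absorbed by the regularizer or by discarding examples, and examples near the edge of the insensitive zone arrive too slowly to supply the discards. This resembles the persistent gap in the order-book model of Luckock (2003), although we use no result about that model.

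Section 2 defines the procedure and gives two basic properties. Section 3 proves equivalence to batch training for exponents above one. Section 4 gives matching upper and lower bounds for the linear loss. Section 5 treats reserves of non-support vectors and general kernels, and Section 6 concludes.

## 2. Sequential Training

### 2.1 The Procedure

Let $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ be independent and identically distributed, with $\|a_i\|\le1$ and $|y_i|\le1$. The residual of example $i$ is either

$$r_i(\theta)=|\langle a_i,\theta\rangle-y_i|-\varepsilon\quad(\varepsilon>0)\qquad\text{or}\qquad r_i(\theta)=1-y_i\langle a_i,\theta\rangle\quad(y_i=\pm1).$$

Both are convex and 1-Lipschitz. The loss is $r_i(\theta)_+^p$, with $p\ge1$.

Let $F:\mathbb R^d\to[0,\infty)$ be 1-strongly convex. The examples arrive in portions $P_1,P_2,\ldots$ of size $b$. At step $t$ the regularizer has weight

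$$\gamma_t=\gamma+\lambda bt,\qquad \gamma>0,\quad\lambda\ge0.$$

Starting from $B_0=\emptyset$ and $\theta_0=\arg\min F$, sequential training computes

$$\theta_t=\arg\min_\theta\Big\{\gamma_tF(\theta)+\sum_{i\in B_{t-1}\cup P_t}r_i(\theta)_+^p\Big\},\qquad B_t=\{i\in B_{t-1}\cup P_t:r_i(\theta_t)\ge0\}.\tag{1}$$

For $p>1$, examples with zero residual may also be discarded without affecting our proofs. The batch solution $\hat\theta_t$ minimizes the same objective with the sum taken over all $n=bt$ examples.

For multi-view learning, take $\theta=(\mathbf w_1,\mathbf w_2)$, $a_i=(\phi_1(x_i),-\phi_2(x_i))$ and $y_i=0$. Let $F$ be a multiple of the labeled loss plus the norm penalty. Then $p=2$ gives the sparse multi-view SVM and $p=1$ gives SVM-2K, with biases absorbed into the features and disagreement measured on the unlabeled examples. Normalizing the disagreement term by the number of examples seen corresponds to $\lambda>0$. The usual SVM and support vector regression with a fixed cost parameter correspond to $\lambda=0$.

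### 2.2 Assumptions

The population objective is $J(\theta)=\lambda F(\theta)+\mathbb E\,r(\theta)_+^p$. We assume throughout that it has a minimizer $\theta^*$, and that the following hold for some $\kappa,\rho,D>0$.

- **(A1)** $J(\theta)-J(\theta^*)\ge\kappa\|\theta-\theta^*\|^2$ whenever $\|\theta-\theta^*\|\le\rho$.
- **(A2)** $\mathbb P(|r(\theta^*)|\le s)\le Ds$ for all $s>0$.
- **(A3)** $0<\mathbb P(r(\theta^*)>0)<1$. Moreover, $\mathbb P(r(\theta)=0)=0$ whenever $\|\theta-\theta^*\|\le\rho$, and $\mathbb P(\langle a,v\rangle=0)=0$ whenever $v\ne0$.

We may take $D\ge\lambda$ and, for the insensitive loss, $\rho<\varepsilon/2$. When $\lambda=0$, (A3) requires that no parameter have zero loss. Thus our results for $\lambda=0$ concern streams with noisy labels, while those for $\lambda>0$ also cover unlabeled multi-view streams.

Write

$$h_t=\theta_t-\theta^*,\qquad m_i=r_i(\theta^*),\qquad \operatorname{err}(\theta)=\min\{\|\theta-\theta^*\|^2,\rho^2\}.$$

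By convexity, $J(\theta)-J(\theta^*)\ge\kappa\operatorname{err}(\theta)$ for all $\theta$. The letters $c,C$ denote positive constants that may change between lines.

### 2.3 Two Basic Properties

Define the retained objective and the contribution of portion $t$ by

$$G_t=\gamma_tF+\sum_{i\in B_t}(r_i)_+^p,\qquad f_t=\lambda bF+\sum_{i\in P_t}(r_i)_+^p.$$

The objective in (1) is $G_{t-1}+f_t$. Each loss discarded at step $t$ has value and gradient zero at $\theta_t$. Hence $\theta_t$ also minimizes $G_t$, with the same minimum value, which we call $w_t$. Put $\Phi_t=G_t(\theta^*)-w_t\ge0$.

The first lemma says that the "be the leader" argument (Kalai and Vempala, 2005) survives discarding.

**Lemma 1** *For every $T$,*
$$\Phi_T+\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\theta^*)\big]\le\Phi_0.$$

**Proof** Since losses are nonnegative, $G_t(\theta^*)\le G_{t-1}(\theta^*)+f_t(\theta^*)$. Also, $w_t=G_{t-1}(\theta_t)+f_t(\theta_t)\ge w_{t-1}+f_t(\theta_t)$. Subtract and sum over $t$. ■

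**Lemma 2** *Let $\lambda=0$. There is $c>0$ such that, almost surely, $w_t\ge ct$ and $|B_t|\ge ct$ for all large $t$.*

**Proof** The function $J^{1/p}$ is convex, positive by (A3), and has a unique minimizer. Therefore $J(\theta)^{1/p}\ge c_1(1+\|\theta\|)$ for some $c_1>0$. Since $r(\theta)_+\le1+\|\theta\|$, it follows that
$$\mathbb P\big(r(\theta)\ge c_1/2\big)\ge c_1^p/2\qquad\text{for every }\theta.$$
Let $i$ be the first example of $P_t$. Strong convexity of $G_{t-1}$ gives
$$w_t-w_{t-1}\ge\tfrac\gamma2\|\theta_t-\theta_{t-1}\|^2+r_i(\theta_t)_+^p\ge0.$$
If $r_i(\theta_{t-1})\ge c_1/2$, this increment is at least $\min\{\gamma c_1^2/32,(c_1/4)^p\}$. That event has conditional probability at least $c_1^p/2$, so the martingale strong law gives the first claim. The second follows from
$$w_t\le G_t(\theta^*)\le\gamma F(\theta^*)+|B_t|(1+\|\theta^*\|)^p.\qquad ■$$

## 3. Differentiable Losses

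For exponents above one, the effect of forgetting is smaller than the statistical error of batch training.

**Theorem 3** *Let $p>1$. For every portion size $b\ge1$, almost surely,*
$$\|\theta_t-\hat\theta_t\|=\begin{cases}O\big((\log t/t)^{p/2}\big),&1<p<2,\\ O(\log^2t/t),&p=2,\\ O(1/t),&p>2.\end{cases}$$
*In particular, any limit law of $\sqrt n(\hat\theta_t-\theta^*)$ is also the limit law of $\sqrt n(\theta_t-\theta^*)$.*

We prove this in three steps. Constants in this section may depend on all the fixed parameters.

### 3.1 Curvature of the Retained Objective

**Lemma 4** *Let $p>1$. There are $c,R>0$ such that, almost surely for all large $t$, we have $\|\theta_t\|\le R$ and*
$$G_t(\theta)-w_t\ge ct\min\{\|\theta-\theta_t\|^2,\|\theta-\theta_t\|\}\qquad\text{for all }\theta.\tag{2}$$

**Proof** We always have $w_t\le G_t(\theta^*)\le Ct$. If $\lambda>0$, this bounds $F(\theta_t)$ and hence $\theta_t$. Inequality (2) then follows from $\gamma_t$-strong convexity.

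Let $\lambda=0$. For every $\alpha>0$ there is $\eta>0$ such that, almost surely for all large $t$,
$$\#\{i\le bt:|\langle a_i,v\rangle|\le\eta\}\le\alpha t\qquad\text{for every unit vector }v.\tag{3}$$
Indeed, the functions $v\mapsto\mathbb P(|\langle a,v\rangle|\le\eta)$ are upper semicontinuous on the sphere and decrease to zero as $\eta\downarrow0$. They converge uniformly by Dini's theorem. The uniform law of large numbers for slabs, a Vapnik–Chervonenkis class, gives (3).

Every retained example satisfies $r_i(\theta_t)\ge|\langle a_i,\theta_t\rangle|-C$. By Lemma 2 and (3), at least $ct$ of them satisfy $r_i(\theta_t)\ge\eta\|\theta_t\|-C$. Since $w_t\le Ct$, the iterates are eventually bounded by a constant $R$.

Now $\sum_{i\in B_t}r_i(\theta_t)^p=w_t-\gamma F(\theta_t)\ge ct$, and this sum has at most $bt$ bounded terms. Hence, for some constants $\alpha',\eta'>0$, at least $\alpha't$ retained examples have $r_i(\theta_t)\ge2\eta'$.

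On the ball of radius $\eta'$ around $\theta_t$, these residuals are affine and lie in $[\eta',C]$. Because $p>1$, their losses have Hessians at least $c\,a_ia_i^\top$ there. By (3) with $\alpha=\alpha'/2$, the Hessians sum to at least $ctI$. This proves (2) on the ball, and convexity extends it to all $\theta$ with a smaller $c$. ■

We use the following consequence twice. Suppose that a convex function $g$ has a subgradient $\zeta$ at $\theta_t$ with $\|\zeta\|<ct$. The minimizer $\theta'$ of $G_t+g$ satisfies $G_t(\theta')-w_t\le\|\zeta\|\|\theta'-\theta_t\|$. By (2),
$$\|\theta'-\theta_t\|\le\|\zeta\|/(ct).\tag{4}$$

### 3.2 Convergence of the Iterates

Taking $g=f_{t+1}$ in (4) gives $\|\theta_{t+1}-\theta_t\|=O(1/t)$. Consequently $f_t(\theta_t)\ge f_t(\theta_{t-1})-C/t$ for all large $t$. Define
$$\xi_t=\big[f_t(\theta_{t-1})-f_t(\theta^*)\big]\mathbf 1\{\|\theta_{t-1}\|\le R\}.$$
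When the indicator equals one, $|\xi_t|\le C\|h_{t-1}\|$. By (A1), the conditional mean of $\xi_t$ is then at least $c\|h_{t-1}\|^2$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(-\tau\sum_{s\le t}\xi_s)$ is a nonnegative supermartingale for small $\tau>0$. It is almost surely bounded, so the sums $\sum_{s\le t}\xi_s$ are bounded below. Lemma 1 now gives $\Phi_t=O(\log t)$.

Applying (2) at $\theta^*$, we find that almost surely there is an integer $K$ with
$$\|h_t\|\le\delta_t:=K\sqrt{\log(t+2)/t}\qquad\text{for all }t\ge1.\tag{5}$$

### 3.3 The Gradient of the Discarded Examples

Let $g$ be the sum of the losses discarded through step $t$, so that $\hat\theta_t$ minimizes $G_t+g$. Consider a discarded example $i\in P_s$. The sequence $\delta_t$ decreases, so being discarded forces $m_i\le\delta_s$. The example contributes to $\nabla g(\theta_t)$ only if $m_i\ge-\delta_s$, and its contribution has norm at most $p(2\delta_s)^{p-1}$. Thus
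$$\|\nabla g(\theta_t)\|\le\sum_{s\le t}p(2\delta_s)^{p-1}\,\#\{i\in P_s:|m_i|\le\delta_s\}.$$

For each fixed integer $K$, the summands are independent, nonnegative and uniformly bounded. By (A2), their means are $O(\delta_s^p)$. By the strong law, the sum is almost surely $O(\sum_{s\le t}\delta_s^p)$, simultaneously for all integers $K$. This is $o(t)$, so (4) gives
$$\|\theta_t-\hat\theta_t\|=O\Big(\frac1t\sum_{s\le t}\Big(\frac{\log(s+2)}s\Big)^{p/2}\Big).$$
Evaluating the sum proves Theorem 3. ■

## 4. The Linear Loss

In this section $p=1$, and we add one assumption.

- **(A4)** For $\|\theta-\theta^*\|\le\rho$, the function $F$ is differentiable and $\|\nabla F(\theta)-\nabla F(\theta^*)\|\le\beta\|\theta-\theta^*\|$.

Necessarily $\beta\ge1$. If $F$ is a quadratic plus labeled hinge losses, (A4) holds for small $\rho$ provided that none of those labeled examples lies exactly on its margin at $\theta^*$.

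On a neighborhood of the ball $\|h\|\le\rho$, we can write
$$r_i(\theta^*+h)_+=(m_i-\langle u_i,h\rangle)_+,\qquad u_i=\pm a_i.$$
Put $\bar u=\mathbb E[u\mathbf 1\{m>0\}]$ and $\sigma^2=\mathbb E\|u\mathbf 1\{m>0\}-\bar u\|^2$. Then $\sigma>0$ by (A3), and optimality of $\theta^*$ gives $\bar u=\lambda\nabla F(\theta^*)$.

**Theorem 5** *Let $p=1$. There are $c,C>0$, independent of $b$ and $\gamma$, such that every limit point as $T\to\infty$ of*
$$\frac{\sum_{t\le T}\mathbb E\operatorname{err}(\theta_t)}{\sum_{t\le T}(b+\gamma_t)^{-1}}$$
*lies in $[c,C]$. If $\lambda>0$, one may take $c=c_0\sigma^2/(\beta^2D)$ and $C=2/\kappa$, where $c_0>0$ is an absolute constant.*

In particular, for $\lambda=0$ the long-run average error is of order $1/(b+\gamma)$, however many examples are processed. Sections 4.1–4.3 prove the theorem.

### 4.1 The Upper Bound

We bound $\mathbb E[f_t(\theta_t)-f_t(\theta^*)]$ from below in two ways.

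The first uses replace-one stability (Bousquet and Elisseeff, 2002), as in the analysis of minibatch proximal updates by Wang et al. (2017). Replacing one example of $P_t$ changes the $\gamma_t$-strongly convex objective in (1) by a 2-Lipschitz function. This moves $\theta_t$ by at most $2/\gamma_t$. Exchanging each example with an independent copy therefore gives
$$\mathbb E[f_t(\theta_t)-f_t(\theta^*)]\ge b\,\mathbb E[J(\theta_t)-J(\theta^*)]-\frac{2b}{\gamma_t}\ge\kappa b\,\mathbb E\operatorname{err}(\theta_t)-\frac{2b}{\gamma_t}.\tag{6}$$

For the second, let $\psi_i(h)=(m_i-\langle u_i,h\rangle)_+-(m_i)_+$ and
$$Z_n(s)=\sup_{\|h\|\le s}\Big|\sum_{i\le n}\big(\psi_i(h)-\mathbb E\psi_i(h)\big)\Big|.$$
Symmetrization, contraction and the bounded differences inequality (Boucheron et al., 2013) give
$$\mathbb EZ_n(s)\le4s\sqrt n,\qquad \mathbb P\big(Z_n(s)>(4+x)s\sqrt n\big)\le e^{-x^2/2}\quad(x>0).\tag{7}$$
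With $Z_b$ computed on $P_t$, we have $f_t(\theta^*+h)-f_t(\theta^*)\ge\kappa b\|h\|^2-Z_b(s)$ for $\|h\|\le s\le\rho$.

Consider
$$\Delta(h)=\tfrac12\kappa b\operatorname{err}(\theta^*+h)-f_t(\theta^*+h)+f_t(\theta^*),$$
and put $s_k=\min\{2^k/\sqrt b,\rho\}$. We bound $\Delta$ on three regions.

- On $\|h\|\le s_0$, we have $\Delta\le Z_b(s_0)$, whose mean is at most 4.
- On a nonempty shell $s_{k-1}<\|h\|\le s_k$, we have $\Delta\le Z_b(s_k)-\kappa4^{k-1}/2$. By (7), the expected positive parts are summable in $k$, uniformly in $b$.
- On $\|h\|>\rho$, convexity gives $\Delta\le0$ unless $Z_b(\rho)>\kappa b\rho^2/2$. This exception has probability at most $Ce^{-cb}$, and $\Delta\le Cb$ always holds because $f_t\ge0$.

Hence $\mathbb E\sup_h\Delta(h)\le C_1$, with $C_1$ independent of $b$ and $\gamma$. Together with (6), this gives
$$\mathbb E[f_t(\theta_t)-f_t(\theta^*)]\ge\frac{\kappa b}2\,\mathbb E\operatorname{err}(\theta_t)-\frac{(C_1+2)b}{b+\gamma_t}.$$
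Sum over $t$ and apply Lemma 1. The term $\Phi_0$ is negligible because $\sum_t(b+\gamma_t)^{-1}$ diverges. For $\lambda>0$, using (6) alone gives $C=2/\kappa$.

### 4.2 Balancing the Optimality Condition

Almost surely, no point of the ball $\|\theta-\theta^*\|\le\rho$ is a zero of more than $d$ residuals. To see this, note that each zero set consists of at most two hyperplanes. Suppose that hyperplanes from earlier examples meet in an affine subspace that intersects the ball. By (A3), applied at one point of this intersection, a new hyperplane almost surely does not contain the subspace. Each added example therefore lowers its dimension or makes it empty.

For later use, we allow $B_t$ to contain a *reserve* of examples with negative residual, in addition to those in (1).

Fix $\delta\le\rho$, and call example $i$ *near* if $|m_i|\le\delta$. For $s<t$, let $Y_{s,t}$ be the number of near examples that arrive in steps $s+1,\ldots,t$, plus the number of near examples discarded in those steps. Define
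$$S_{s,t}=\sum_{i\in P_{s+1}\cup\dots\cup P_t}\big(u_i\mathbf 1\{m_i>0\}-\bar u\big).$$

**Lemma 6** *Suppose that $\|h_q\|\le\delta$ for $s\le q<t$. Then*
$$\gamma_t\|h_t-h_s\|\le\|S_{s,t}\|+Y_{s,t}+\beta(\gamma_t-\gamma_s)\|h_s\|.\tag{8}$$
*If also $\|h_t\|\le\delta$, and the reserve has size at most $M$ at steps $s$ and $t$, then*
$$\|S_{s,t}\|\le\beta\gamma_t(\|h_s\|+\|h_t\|)+Y_{s,t}+2(d+M).\tag{9}$$

**Proof** Optimality at step $s$ gives
$$\gamma_s\nabla F(\theta_s)=\sum_{i\in B_s}\alpha_iu_i,\qquad 0\le\alpha_i\le1,$$
where $\alpha_i=1$ for positive residuals and $\alpha_i=0$ for negative ones.

While the iterates stay within $\delta$ of $\theta^*$, no example with $m_i>\delta$ is discarded, and every example with $m_i<-\delta$ has negative residual. In particular, an old example with $\alpha_i>0$ can be discarded only if it is near.

Form a subgradient at $\theta_s$ of the objective minimized at step $t$, using the coefficients $\alpha_i$ for the surviving old examples. Every new example that is not near contributes $-u_i\mathbf 1\{m_i>0\}$. Since $\bar u=\lambda\nabla F(\theta^*)$, this subgradient is within $Y_{s,t}$ of
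$$(\gamma_t-\gamma_s)\big(\nabla F(\theta_s)-\nabla F(\theta^*)\big)-S_{s,t}.$$
Strong convexity gives (8).

For (9), let $\alpha_i'$ be the coefficients at step $t$, set to zero outside $B_t$. A new example that is not near has $\alpha_i'=\mathbf 1\{m_i>0\}$. An old example can have $\alpha_i'\ne\alpha_i$ only if it is near and was discarded, or if it is held with nonpositive residual at step $s$ or $t$. At most $2(d+M)$ examples are of the second kind. Subtracting the two optimality conditions shows that $S_{s,t}$ is within $Y_{s,t}+2(d+M)$ of
$$\gamma_t\big(\nabla F(\theta_t)-\nabla F(\theta^*)\big)-\gamma_s\big(\nabla F(\theta_s)-\nabla F(\theta^*)\big).$$
Now apply (A4). ■

### 4.3 The Lower Bound

Here $M=0$. Consider a window of $j$ steps, containing $k=jb$ examples. Put $z=\sigma\sqrt k$, and suppose that $z\ge16d$.

The summands of $S_{s,s+j}$ are independent, centered and of norm at most 2. Thus $\mathbb E\|S_{s,s+j}\|^2=z^2$ and $\mathbb E\|S_{s,s+j}\|^4\le3z^4+4z^2\le4z^4$. The Paley–Zygmund and Kolmogorov inequalities give
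$$\mathbb P\big(\|S_{s,s+j}\|\ge z/2\big)\ge\frac9{64},\qquad \mathbb P\Big(\max_{s<q\le s+j}\|S_{s,q}\|>6z\Big)\le\frac1{36}.\tag{10}$$

Let $j\le T$. The first $3T$ portions contain at most $3TbD\delta$ near examples in expectation. Each is discarded at most once, and that step lies in at most $j$ windows. Including arrivals, the average of $\mathbb EY_{s,s+j}$ over $T\le s<2T$ is therefore at most $4D\delta k$. By Markov's inequality,
$$\frac1T\sum_{s=T}^{2T-1}\mathbb P\big(Y_{s,s+j}>z/8\big)\le\frac{32D\delta k}z.\tag{11}$$

Let $K_0\ge10^4D$ be a large constant depending only on $d,\sigma,D,\rho$. There are two cases.

*Case 1: $\gamma_T\ge K_0b$.* Choose
$$j=\Big\lceil\frac{\gamma_T}{10^4Db}\Big\rceil,\qquad\delta=\frac{7z}{\gamma_T},\qquad\delta_0=\frac{z}{48\beta\gamma_T}.$$
Then $\gamma_T\le10^4Dk\le2\gamma_T$. Taking $K_0$ large ensures that $z\ge16d$ and $\delta\le\rho$. Since $\lambda\le D$, we have $j\le T$ for large $T$. The right side of (11) is at most $0.045$.

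By (10) and (11), the event
$$\|S_{s,s+j}\|\ge z/2,\qquad\max_{s<q\le s+j}\|S_{s,q}\|\le6z,\qquad Y_{s,s+j}\le z/8$$
has probability at least $1/20$ on average over $T\le s<2T$.

On this event, suppose that $\|h_s\|\le\delta_0$. Throughout the window, $\gamma_T\le\gamma_q\le3\gamma_T$. Induction on $q$ using (8) gives
$$\|h_q\|\le\delta_0+\frac{6z+z/8+2\beta\gamma_T\delta_0}{\gamma_T}<\delta\qquad(s<q\le s+j).$$
If also $\|h_{s+j}\|\le\delta_0$, then (9) gives $\|S_{s,s+j}\|\le3z/8$, a contradiction.

So on this event at least one endpoint is farther than $\delta_0$ from $\theta^*$. Each time is an endpoint of at most two windows, and therefore
$$\sum_{T\le t<3T}\mathbb E\operatorname{err}(\theta_t)\ge\frac{T\delta_0^2}{40}\ge c\,\frac{\sigma^2}{\beta^2D}\cdot\frac T{\gamma_T},$$
where $c$ is absolute.

*Case 2: $\gamma_T<K_0b$.* Choose $j=\lceil(16d/\sigma)^2\rceil$ and $\delta=c_1/\sqrt b$. For a small $c_1$, independent of $b$ and $\gamma$, we have $\delta\le\rho$ and $6\beta\gamma_T\delta\le z/8$, and the right side of (11) is at most $1/16$.

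With average probability at least $1/16$, both $\|S_{s,s+j}\|\ge z/2$ and $Y_{s,s+j}\le z/8$ hold. By (9), one of $h_s,\ldots,h_{s+j}$ then has norm above $\delta$. Hence, for $T\ge j$,
$$\sum_{T\le t<3T}\mathbb E\operatorname{err}(\theta_t)\ge\frac{T\delta^2}{16(j+1)}\ge\frac{cT}b.$$

In both cases, the bound is at least a constant times $\sum_{T\le t<3T}(b+\gamma_t)^{-1}$. Sum over $T$ equal to successive powers of 3. An incomplete last block costs only a constant factor, because $(b+\gamma_t)^{-1}$ is nonincreasing. When $\lambda>0$, only Case 1 occurs for large $T$, which gives the stated constant. This proves Theorem 5. ■

### 4.4 Examining the Bound

Two one-dimensional examples show the size of the effect.

First take $a=1$, $y$ uniform on $[-1,1]$, $\varepsilon=1/2$, $F(\theta)=\theta^2/2$ and $\lambda=0$. The assumptions hold for every $p\ge1$, with the same target $\theta^*=0$. Sequential training matches batch training for every $p>1$. For $p=1$, its average squared error stays bounded away from zero.

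For an unlabeled stream, take $a$ uniform on $[-1,1]$, $y=0$, $\varepsilon=1$, $F(\theta)=(\theta-2)^2/2$, $p=1$ and $0<\lambda\le1$. For $\theta\ge1$, the expected loss is $(\theta-1)^2/(2\theta)$. Thus $\theta^*\in(1,2)$ and $J''(\theta^*)\ge1/8$, and we may take $D=2$ and $\beta=1$.

The batch solution has asymptotic variance $\sigma^2/(nJ''(\theta^*)^2)\le64\sigma^2/n$ (Niemiro, 1992). In the averaged sense of Theorem 5, the sequential error is at least $c_0\sigma^2/(2\lambda n)$. Normalization restores the order $1/n$, but the loss of efficiency is unbounded as $\lambda\to0$.

## 5. Extensions

### 5.1 Keeping a Reserve of Non-support Vectors

A natural repair for the linear loss is to store some non-support vectors as well. We now determine how many are needed, up to a factor $\sqrt{\log n}$. The lower bound applies to every rule for choosing them, even one that knows $\theta^*$ and the future data. The upper bound uses a shrinking band, an idea familiar from preprocessing for quantile regression (Portnoy and Koenker, 1997).

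**Theorem 7** *Let $p=1$ and $\lambda=0$, assume (A1)–(A4), and fix $b$ and $\gamma$.*

*(a) There is $c>0$ with the following property. Suppose that only examples with negative residual are discarded, and that the reserve has size at most $M_T=o(\sqrt T)$ during steps $T,\ldots,2T$. Then*
$$\mathbb P\Big(\max_{T\le t\le2T}\|\theta_t-\theta^*\|>\frac c{1+M_T}\Big)\to1.$$

*(b) For every $\eta>0$, there is a rule that, with probability at least $1-\eta$, has $\theta_t=\hat\theta_t$ for all $t$ and a reserve of size $O(\sqrt{t\log t})$.*

**Proof** (a) Write $M=M_T$ and $\delta=c/(1+M)$. Let $j$ be the least integer with $z=\sigma\sqrt{jb}\ge16(d+M)$. Then $z=\Theta(1+M)$, and steps $T+1,\ldots,2T$ contain $W=\lfloor T/j\rfloor\to\infty$ disjoint windows. For small $c$, we have $\delta\le\rho$ and $2\beta\gamma\delta\le z/8$.

Suppose that all iterates from step $T$ to step $2T$ lie within $\delta$ of $\theta^*$. By (9), every window has $Y\ge\|S\|-z/4$. By (10) and independence, with probability tending to one, at least $W/8$ windows have $\|S\|\ge z/2$. The values of $Y$ then sum to at least
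$$Wz/32\ge c_2T/(1+M),$$
where $c_2>0$ does not depend on $c$.

On the other hand, each near example contributes at most twice to this sum. Since $\delta T\to\infty$, with probability tending to one the first $2T$ portions contain at most $4D\delta bT$ near examples. The two bounds conflict when $8Dbc<c_2$.

(b) On the sphere $\|\theta-\theta^*\|=s\le\rho$, the batch objective exceeds its value at $\theta^*$ by at least
$$\kappa ns^2-Z_n(s)-\gamma\|\nabla F(\theta^*)\|s.$$
Take $s$ to be a large constant times $\sqrt{\log n/n}$, and use (7) with $x=2\sqrt{\log n}$. By the Borel–Cantelli lemma and convexity, $\|\hat\theta_t-\theta^*\|=O(\sqrt{\log t/t})$ almost surely.

Define $\delta_t$ as in (5), with a deterministic $K$ so large that, with probability at least $1-\eta$, we have $\|\hat\theta_t-\theta^*\|\le\delta_t$ for all $t$. We work on this event. The rule discards example $i$ at step $t$ exactly when $r_i(\theta_t)<-2\delta_t$.

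Suppose that the sequential and batch solutions agree before step $t$. An example discarded at a step $q<t$ has $m_i<-\delta_q$, and so $r_i(\hat\theta_t)<0$. Removing such examples does not change the batch minimizer, and hence $\theta_t=\hat\theta_t$.

Finally, every reserve example at step $t$ has $|m_i|\le3\delta_t$. By (A2), Chernoff's bound and the Borel–Cantelli lemma, there are almost surely $O(t\delta_t)$ such examples. ■

With an empty reserve, part (a) yields a pathwise statement about the classical procedure.

**Corollary 8** *Let $p=1$ and $\lambda=0$, and assume (A1)–(A4). For every $b$ and $\gamma$, almost surely, procedure (1) stores $\Omega(t)$ examples and its iterates do not converge.*

**Proof** The storage bound is Lemma 2. Suppose that $\theta_t\to\theta'$. The strong law on a countable dense set and the Lipschitz property give
$$\frac1T\sum_{t\le T}[f_t(\theta_t)-f_t(\theta^*)]\to b[J(\theta')-J(\theta^*)].$$
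Lemma 1 forces $\theta'=\theta^*$. By Theorem 7(a) with $M_T=0$, convergence to $\theta^*$ has probability zero. ■

### 5.2 General Kernels

When $\lambda>0$, the proof of Theorem 3 uses neither the dimension nor (A3), and (A1) is automatic. The theorem therefore holds in any separable Hilbert space, provided that (A2) holds and $F$ is Lipschitz on bounded sets. This covers the normalized sparse multi-view SVM and sparse Co-RLS of Sun and Shawe-Taylor (2010) with bounded kernels. No smoothness of the labeled loss is needed.

## 6. Conclusion

We showed that the exponent of the loss determines the cost of keeping only support vectors. Every exponent above one makes sequential training asymptotically equivalent to batch training, even with portions of one example. At exponent one, the averaged error has order $1/(b+\gamma_t)$. With fixed regularization the procedure does not converge, and tracking the target at the batch rate requires a reserve of about $\sqrt n$ non-support vectors.

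The results are asymptotic, and their constants depend on the distribution. They agree in direction with the ten-portion experiment of Sun and Shawe-Taylor (2010), but do not establish its cause. We have not treated normalization by the number of examples currently held, or the linear loss in infinite dimension, where the number of examples exactly on the margin is no longer bounded.
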